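# SURROGATE DIMENSION REDUCTION WITHOUT AUXILIARY DATA: IDENTIFICATION FOR NON-NORMAL ELLIPTICAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study dimension reduction under additive, independent measurement errors when the error distribution is unknown and there are neither validation nor replication data. Suppose that second moments are finite, the predictors are elliptical, and the central subspace is covered by cumulative slicing and has codimension at least two. If the predictors are not normal, and the characteristic function of the surrogate is nonzero on a dense set, then the central subspace is identified within this model, whatever the link. If they are normal and the error has a nondegenerate normal component, an open dense set of subspaces fits the data exactly. In the identified case, with fixed dimension, a smoothing-free estimator is root-$n$ consistent and asymptotically normal, provided the characteristic function of the predictors is zero-free or analytic. We also treat a sub-Gaussian model with $s$ active predictors among $p$, in which ellipticity is replaced by the linearity condition and a departure of size $\kappa$ from the constant variance condition. There a convex program attains the minimax rate $\min[1,\{s\log(ep/s)/(n\kappa^2)\}^{1/2}]$.

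**Key words and phrases:** Central subspace, characterization of normality, diverging parameters, identifiability, measurement error, minimax rate.

## 1. Introduction

A regression on error-prone predictors is usually corrected with a second source of information, such as a validation study or repeated measurements. Many data sets have neither, and it is natural to ask whether dimension reduction is still possible. Let $Y$ be a real response and $X$ a $p$-dimensional predictor. We observe only $Y$ and

$$W=X+\delta,\qquad \delta\perp\!\!\!\perp(X,Y). \tag{1.1}$$

Throughout, $X$ has mean zero and a nonsingular covariance matrix $\Sigma$, and $\delta$ has finite second moments. The distribution of $\delta$, including its mean and covariance matrix, is unknown. The model $W=\gamma+\Gamma X+\delta$ reduces to (1.1) when $\Gamma$ is known and has full column rank. The column space $\mathcal S(B)$ of a $p\times K$ matrix $B$ of rank $K$ is a dimension reduction subspace if

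$$Y\perp\!\!\!\perp X\mid B^\top X. \tag{1.2}$$

The target is the smallest such subspace, the central subspace (CS) $\mathcal S_{Y|X}$ of Cook (1998).

Carroll and Li (1992) applied inverse regression to $U=LW$, where $L=\mathrm{cov}(X,W)\,\mathrm{cov}(W)^{-1}$. Li and Yin (2007) proved the invariance law $\mathcal S_{Y|U}=\mathcal S_{Y|X}$ for normal $X$ and $\delta$. Zhang, Zhu, and Zhu (2014) avoided normality by adapting the cumulative slicing of Zhu, Zhu, and Feng (2010). They allowed $p$ to diverge, and asked how to proceed when variables must be selected. Nghiem et al. (2023) developed likelihood-based and sparse estimators. All these methods need $L$, or the error covariance matrix, to be known or estimated from an auxiliary sample.

For a linear link, auxiliary data can be dispensed with. Geary (1942) estimated the slope from higher cumulants, and Reiersøl (1950) showed that normality is the obstacle to identification. Later developments include Lewbel (2012), who used heteroscedasticity, Nghiem, Byrd, and Potgieter (2020), and Ben-Moshe (2021). Schennach and Hu (2013) allowed an unknown link, with one predictor and an additive, independent regression error. Gassiat, Le Corff, and Lehéricy (2022) identified the whole latent distribution under a dependence condition and tails lighter than normal, and estimated its density at a logarithmic rate. These results do not cover, for example, a binary response with an unknown link and multivariate $t$ or contaminated normal predictors.

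Here we prove a theorem of Reiersøl's type for model (1.2) with elliptical predictors, the standard setting of inverse regression. Under the coverage and regularity conditions of Section 2.1, the distribution of $(W,Y)$ determines the CS for every non-normal elliptical $X$. For normal $X$ and nondegenerate normal $\delta$, it excludes almost no subspace of the right dimension. Thus normality, which yields the invariance law, is also what makes auxiliary data necessary. The proof rests on a characterization of the normal distribution that we have not found in the literature. With one further condition on the characteristic function of $X$, it leads to a root-$n$ estimator computed by three spectral decompositions. For diverging $p$, we determine the minimax rate in a sparse, sub-Gaussian model in which the linearity condition holds and the constant variance condition fails.

Section 2 contains the identification theorem, the estimators and their properties. Section 3 gives two examples. Section 4 gives an identification result without ellipticity, and Section 5 discusses limitations. Proofs are in the Appendix.

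## 2. Methodology and Asymptotic Properties

### 2.1. Rationale of the method

We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean and Frobenius norms, and $P_{\mathcal S}$ for the orthogonal projection on $\mathcal S$. Let $\Lambda(y)=\mathrm{cov}(\mathbf 1\{Y\le y\},X)$ and $\mathcal A=\mathrm{span}\{\Lambda(y):y\in\mathbb R\}$, and put $Q=I-P_{\mathcal A}$. Under (1.2) and the linearity condition of Li (1991),

$$E(X\mid B^\top X)=\Sigma B(B^\top\Sigma B)^{-1}B^\top X, \tag{2.1}$$

one has $\mathcal A\subseteq\mathcal S(\Sigma B)$. We use the following conditions.

**(A1)** (Coverage) Model (1.2) holds with $1\le K\le p-2$, and $\mathcal A=\mathcal S(\Sigma B)$.

**(A2)** $X$ is elliptical, that is, $\Sigma^{-1/2}X$ is spherically distributed.

**(A3)** The characteristic function of $W$ is nonzero on a dense subset of $\mathbb R^p$.

Condition (A2) implies (2.1) for every $B$, so (A1) and (A2) give $\mathcal S_{Y|X}=\mathcal S(B)=\Sigma^{-1}\mathcal A$. Coverage is what cumulative slicing needs to recover the whole CS even when $X$ is observed.

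Zhang, Zhu, and Zhu (2014) used the fact that $\Lambda(y)$ is unchanged when $W$ replaces $X$. Hence $\mathcal A$ is observable, and auxiliary data serve only to supply $\Sigma$. We obtain the required part of $\Sigma$ by extending $\Lambda(y)$ to all frequencies. Let

$$\phi(t)=Ee^{it^\top W},\qquad \phi_y(t)=E[\mathbf 1\{Y\le y\}e^{it^\top W}].$$

Let $F$ and $F_y$ be the same functions with $X$ in place of $W$, and let $\phi_\delta$ be the characteristic function of $\delta$. With $(\widetilde W,\widetilde Y)$ an independent copy of $(W,Y)$, define

$$D_y(t)=E[\mathbf 1\{Y\le y\}(W-\widetilde W)e^{it^\top(W+\widetilde W)}]. \tag{2.2}$$

**Proposition 1.** *Under (1.1), $D_y=-i\phi_\delta^2(F\nabla F_y-F_y\nabla F)$ and $D_y(0)=\Lambda(y)$. Under (A1) and (A2), $QD_y(t)$ is a scalar multiple of $Q\Sigma t$.*

The null space of $Q\Sigma$ is the CS. The difficulty is that the scalar in Proposition 1 may vanish identically, as it does for normal $X$. The next result is the tool for showing that no other combination of an elliptical distribution and a link behaves in this way.

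**Proposition 2.** *Let $X=(S,T)$ be spherically distributed in $\mathbb R^K\times\mathbb R^q$, $q\ge2$, with a characteristic function $F$ that is not compactly supported. Let $m$ be bounded and measurable, with $m(S)$ not almost surely constant, and put $F_m(u,z)=E[m(S)e^{i(u^\top S+z^\top T)}]$. If*

$$F_m(u,z)F(u,z')=F_m(u,z')F(u,z)\quad\text{for all }u,z,z', \tag{2.3}$$

*then $X$ is normal.*

Independence of $S$ and $T$ implies (2.3) for all $m$, and Maxwell's theorem then gives normality. Proposition 2 requires (2.3) for a single function $m$.

Call $(X',\delta',Y')$ a *representation* if it obeys the assumptions stated at (1.1) and $(X'+\delta',Y')$ has the distribution of $(W,Y)$. Some restriction on $X'$ is unavoidable, because $(W,0,Y)$ is always a representation.

**Theorem 1.** *Assume (A1) and (A2).*

*(a) Suppose that $X$ is not normal and (A3) holds. In every representation with $X'$ elliptical, every dimension reduction subspace contains $\mathcal S_{Y|X}$. In particular, all representations satisfying (A1) and (A2) have the same CS.*

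*(b) Suppose that $X$ is normal, and that $\delta$ is distributed as the sum of two independent vectors, one of them nondegenerate normal. Then every $K$-dimensional subspace $\mathcal S'$ with $\mathcal S'\cap\mathcal A^\perp=\{0\}$ is the CS of a representation satisfying (A1) and (A2).*

In (a), the competing representation may have any covariance matrix, radial distribution, link and error distribution. The subspaces in (b) form an open dense subset of the Grassmann manifold.

### 2.2. Estimation procedure

Let $(W_j,Y_j)$, $j=1,\dots,n$, be a random sample. We take $K$ as known until Section 2.4.

#### 2.2.1. $p$ is fixed

The cumulative slicing matrix $V=E[D_{\widetilde Y}(0)D_{\widetilde Y}(0)^\top]$ has column space $\mathcal A$. Write $a\wedge b=ab^\top-ba^\top$, and let $\omega$ be the standard normal distribution on $\mathbb R^p$. On real $p\times p$ matrices $N$, define the quadratic form

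$$M(N)=\|(I-Q)N\|^2+E\int\|\{QD_{\widetilde Y}(t)\}\wedge(Nt)\|^2\,\omega(dt). \tag{2.4}$$

Proposition 1 gives $M(Q\Sigma)=0$. At the sample level, replace $D_y$ by

$$\widehat D_y(t)=n^{-2}\sum_{j,k}\mathbf 1\{Y_j\le y\}(W_j-W_k)e^{it^\top(W_j+W_k)},$$

replace the expectation over $\widetilde Y$ by a sample average, and proceed as follows.

1. Let $\widehat Q$ project on the eigenvectors of $\widehat V$ with the $p-K$ smallest eigenvalues.
2. Let $\widehat N$ minimize the sample version of (2.4) subject to $\|N\|=1$. This is an eigenvector problem.
3. Let $\widehat{\mathcal S}$ be spanned by the right singular vectors of $\widehat N$ with the $K$ smallest singular values.

The integrals against $\omega$ are explicit normal integrals. No bandwidth or deconvolution is involved.

#### 2.2.2. $p$ diverges

In high dimensions we use only two inverse moments, and we replace (A2) by (2.1). Fix measurable functions $f$ and $g=(g_1,\dots,g_K)^\top$ of the response, each bounded by one, such as slice indicators. Put

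$$A=\mathrm{cov}\{W,g(Y)\},\qquad H=E[\{f(Y)-Ef(Y)\}(W-EW)(W-EW)^\top].$$

By (1.1), both matrices are unchanged when $X$ replaces $W$. Conditioning on $B^\top X$ shows that the columns of $A$ and of $HB$ lie in $\mathcal S(\Sigma B)$. If $A$ has rank $K$, we can therefore normalize $B$ so that

$$A^\top B=I_K,\qquad HB=A\Xi \tag{2.5}$$

for some $K\times K$ matrix $\Xi$. Moreover,

$$v^\top Hv=\mathrm{cov}\{f(Y),\mathrm{var}(v^\top X\mid B^\top X)\}\quad\text{whenever }A^\top v=0. \tag{2.6}$$

Here $H$ is the principal Hessian matrix of Li (1992), and the second relation in (2.5) underlies the iterative Hessian transformation of Cook and Li (2002). We use $H$ as a substitute for the unavailable $\Sigma$, in the spirit of Geary's estimator. By (2.6), this relies on a *failure* of the constant variance condition.

Suppose that $B$ has at most $s$ nonzero rows. Let $|x|_{(s)}$ be the Euclidean norm of the $s$ entries of $x$ that are largest in absolute value, and let $e_k$ be the $k$th coordinate vector of $\mathbb R^K$. Following the idea of the Dantzig selector (Candès and Tao (2007)), solve for $k=1,\dots,K$ the convex program

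$$\min_{b\in\mathbb R^p,\,c\in\mathbb R^K}|b|_1\quad\text{subject to}\quad|\widehat Hb-\widehat Ac|_{(s)}+|\widehat A^\top b-e_k|\le\lambda, \tag{2.7}$$

where $\widehat A$ and $\widehat H$ are the sample versions of $A$ and $H$. Let $\widehat{\mathcal S}^*$ be the span of the $K$ solutions $b$, chosen arbitrarily if a program is infeasible.

### 2.3. Asymptotic results

**Theorem 2.** *Let $p$ be fixed and $X$ be non-normal. In addition to (A1)–(A3), assume the following.*

**(A4)** *Either $F$ has no zeros, or $Ee^{c|X|}<\infty$ for some $c>0$.*

*Then $M(N)=0$ if and only if $N$ is a multiple of $Q\Sigma$. Moreover, $P_{\widehat{\mathcal S}}\to P_{\mathcal S_{Y|X}}$ almost surely, and $\sqrt n\,(P_{\widehat{\mathcal S}}-P_{\mathcal S_{Y|X}})$ converges in distribution to a centered normal matrix.*

Every normal scale mixture satisfies (A4). Given (A4), condition (A3) only asks that $\phi_\delta$ be nonzero on a dense set, as it is for normal, Laplace and uniform errors.

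For diverging $p$, fix $K$, $f$, $g$ and a constant $C_0\ge1$. For $0<\kappa\le1$, let $\mathcal P(s,\kappa)$ be the class of models (1.1) that satisfy the following.

**(B1)** (1.2) and (2.1) hold, $\mathcal S_{Y|X}=\mathcal S(B)$, and $B$ has at most $s$ nonzero rows.

**(B2)** $E\exp[\{a^\top(W-EW)\}^2/C_0^2]\le2$ for all unit vectors $a$. The smallest eigenvalue of $\Sigma$ and the $K$th singular value of $A$ are at least $1/C_0$.

**(B3)** $|v^\top Hv|\ge\kappa|v|^2$ whenever $A^\top v=0$.

Put $\epsilon_n=\{s\log(ep/s)/n\}^{1/2}$ and $r_n=\min(1,\epsilon_n/\kappa)$.

**Theorem 3.** *(a) Let $\lambda=C_1\epsilon_n$, with $C_1$ sufficiently large in terms of $K$ and $C_0$. There is a constant $C_2=C_2(K,C_0,C_1)$ such that*

$$\sup_{\mathcal P(s,\kappa)}P\big(\|P_{\widehat{\mathcal S}^*}-P_{\mathcal S_{Y|X}}\|>C_2r_n\big)\le\exp\{-s\log(ep/s)\}.$$

*(b) Suppose that $1,f,g_1,\dots,g_K$ are linearly independent and $2K\le s\le p$. There are positive constants $c$, $\kappa_0$ and $\overline C$, depending only on $K$, $f$ and $g$, such that for $C_0\ge\overline C$ and $\kappa\le\kappa_0$,*

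$$\inf_{\widetilde{\mathcal S}}\sup_{\mathcal P(s,\kappa)}P\big(\|P_{\widetilde{\mathcal S}}-P_{\mathcal S_{Y|X}}\|\ge c\,r_n\big)\ge\frac12.$$

*The infimum is over all estimators. The bound holds even if $\delta$ is known to be normal.*

If $\mathrm{cov}(\delta)$ were known, we could use $\widehat{\mathrm{cov}}(W)-\mathrm{cov}(\delta)$ for $\widehat H$, and the proof of (a) would give the rate $\epsilon_n$. Rates of this type are familiar for error-free sparse inverse regression (Tan, Shi, and Yu (2020)), and for linear errors-in-variables models with information on the error variances (Belloni, Rosenbaum, and Tsybakov (2017)). Without that information, the rate becomes $\epsilon_n/\kappa$. For fixed $\kappa$ and no sparsity, $p=o(n)$ suffices for the bound in (a) to vanish. Zhang, Zhu, and Zhu (2014) required $p=o(\sqrt n/\log n)$ with $L$ known, although under weaker moment conditions.

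### 2.4. Dimension determination

Under (A1), $K$ is the rank of $V$. For fixed $p$, the proof of Theorem 2 gives $\widehat V-V=O_P(n^{-1/2})$. The number of eigenvalues of $\widehat V$ exceeding $n^{-1/4}$ therefore equals $K$ with probability tending to one. Using this estimate does not change the limit distribution in Theorem 2.

## 3. Examples

**Example 1.** Let $Y$ be binary with $P(Y=1\mid X)=\ell(b^\top X)$, where $b\ne0$ and $\ell$ is unknown and strictly increasing. Let $p\ge3$, let $X$ be multivariate $t$ with more than two degrees of freedom, and let $\phi_\delta$ be nonzero on a dense set. Coverage holds because $\mathrm{cov}\{b^\top X,\ell(b^\top X)\}>0$. The direction of $b$ is therefore root-$n$ estimable from one measurement per subject. For the logistic link without intercept, $\ell-1/2$ is odd, so $H=0$ for every $f$. Here the first two inverse moments are not enough, but Theorem 2 still applies.

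**Example 2.** Let $X=R\,\Sigma^{1/2}Z$, with $Z$ standard normal and $R>0$ an independent, bounded, nondegenerate variable with $ER^2=1$. Let $Y=S+\varepsilon$, where $S=b^\top X$ has unit variance and $\varepsilon$ is independent standard normal noise. Take $g(Y)=\mathrm{sign}(Y)$ and $f(Y)=\mathbf 1\{|Y|>1\}$. The conditional variance in (2.6) is $E(R^2\mid S)\,v^\top\Sigma v$. Both $E(R^2\mid S)$ and $E\{f(Y)\mid S\}$ increase strictly with $|S|$. If the eigenvalues of $\Sigma$ are bounded away from zero and infinity and $\delta$ is uniformly sub-Gaussian, Theorem 3(a) applies with $\kappa$ free of $p$.

## 4. An Extension

Ellipticity can be replaced by linearity if the response is sufficiently informative. Say that the regression is *complete* if $E\{h(B^\top X)\mid Y\}=0$ implies $h(B^\top X)=0$, for square integrable $h(B^\top X)$. For example, $Y=\ell_1\{\ell_2(b^\top X)+\varepsilon\}$ is complete if $\ell_1$ and $\ell_2$ are one-to-one and $\varepsilon$ is independent of $X$ with a zero-free characteristic function.

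**Theorem 4.** *Assume (A1), (2.1) and completeness. Suppose that $\phi$ has no zeros, and that no nonzero linear combination of $W$ is independent of $Y$. If $\mathcal S(B')$ has dimension $K$, and $B'$ satisfies (1.2) and (2.1) in some representation, then $\mathcal S(B')=\mathcal S(B)$.*

The two conditions on $(W,Y)$ concern observable variables only. The second fails for normal predictors, in agreement with Theorem 1(b).

## 5. Concluding Remarks

Within the elliptical model considered here, only normal predictors can make auxiliary data necessary for identifying the CS. Such data remain valuable near that case, since the minimax error in Theorem 3 grows like $1/\kappa$ as the constant variance condition is approached. We have not treated regressions that violate coverage, such as those with a symmetric link, and Theorem 1 leaves open the case $K=p-1$. The program (2.7) needs the sparsity level and a bound on $C_0$, although not $\kappa$. We have not studied semiparametric efficiency or finite-sample performance by simulation.

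## Appendix

**Proof of Proposition 1.** We have $D_y=-i(\phi\nabla\phi_y-\phi_y\nabla\phi)$, $\phi=F\phi_\delta$ and $\phi_y=F_y\phi_\delta$. The terms containing $\nabla\phi_\delta$ cancel, which gives the first assertion.

Let $X$ be elliptical and let (1.2) hold. For $v\neq0$ with $B^\top\Sigma v=0$, put $J_v=I-2vv^\top\Sigma/(v^\top\Sigma v)$. Then $J_v^\top\Sigma J_v=\Sigma$ and $J_vB=B$. Thus $J_v^\top X$ has the distribution of $X$, and $B^\top J_v^\top X=B^\top X$. Since $P(Y\le y\mid X)$ is a function of $B^\top X$,

$$F(J_vt)=F(t),\qquad F_y(J_vt)=F_y(t). \tag{A.1}$$

If $v\in\mathcal A^\perp$ and $v^\top\Sigma t=0$, then $J_v$ fixes $t$ and reverses $v$. Hence $v^\top\nabla F(t)=v^\top\nabla F_y(t)=0$. So $QD_y(t)$ is orthogonal to every vector of $\mathcal A^\perp$ that is orthogonal to $Q\Sigma t$. ∎

**Proof of Proposition 2.** Besides the Paley–Wiener theorem, we use four classical results.

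- *Wiener* (Rudin (1991, Ch. 9)). If the Fourier transforms of a family in $L^1(\mathbb R^K)$ have no common zero, then its translates span a dense subspace.
- *Landau* (Widder (1941, Ch. II)). The Laplace transform of a nonnegative function is singular at the real point of its abscissa of convergence, when that abscissa is finite.
- *Krein* (Rosenblum and Rovnyak (1994, Ch. 6)). An entire function that is a quotient of bounded analytic functions in each of two complementary open half-planes has exponential type.
- *Titchmarsh* (Titchmarsh (1948, Ch. XI)). If $k,h\in L^1(0,b)$ and $k*h=0$ a.e. on $(0,b)$, then $k=0$ a.e. on $(0,\alpha)$ and $h=0$ a.e. on $(0,\beta)$, for some $\alpha,\beta\ge0$ with $\alpha+\beta\ge b$.

By discarding coordinates of $T$, take $q=2$. By subtracting a constant, take $Em(S)=0$. For a Borel set $E\subseteq\mathbb R^2$, let $\mu_E(ds)=P(S\in ds,T\in E)$, and let $\mu$ be the distribution of $S$. In this proof a hat denotes the Fourier transform. Uniqueness of Fourier transforms in $(z,z')$ turns (2.3) into

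$$\widehat{m\mu_E}\;\widehat{\mu_{E'}}=\widehat{\mu_E}\;\widehat{m\mu_{E'}}\qquad\text{for all }E,E'. \tag{A.2}$$

Evaluating at zero with $E'=\mathbb R^2$ gives $\int m\,d\mu_E=0$.

If $P(X=0)>0$, then $\mu_{\{0\}}$ is a point mass at zero. Then (A.2) gives $m\mu=m(0)\mu$, which is excluded. So $P(X=0)=0$. Given $|X|=R$, the vector $S$ is uniform on the $K$-dimensional ball of radius $R$. Hence, for $\rho\ge0$ and $E=\{|z|^2/2>\rho\}$, the measure $\mu_E$ has density $G(|s|^2/2+\rho)$, where

$$G(x)=E\big[\mathbf 1\{|X|^2>2x\}/(v_K|X|^K)\big]$$

and $v_K$ is the volume of the unit ball. The function $G$ is finite and nonincreasing on $(0,\infty)$, and $G(|s|^2/2)$ is the density of $S$. It suffices to prove that $G$ is an exponential function. Then $S$ is normal, and so is $X$, because $F$ is radial.

*Step 1. We show that $G$ decays at least exponentially.* Suppose not. Then $G>0$, and for each integer $j\ge2$ there is $\rho_j\ge1$ with $G(\rho_j+j)\ge(1-1/j)G(\rho_j)$. The functions $\nu_j(s)=G(|s|^2/2+\rho_j)/G(\rho_j)$ are bounded by one and tend to one pointwise. By (A.2),

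$$(m\mu_E)*\nu_j=\mu_E*(m\nu_j).$$

Dominated convergence gives $\mu_E*m=\int m\,d\mu_E=0$ for all $E$. The measures $\mu_E$ have integrable densities. Their transforms have no common zero $u$, since otherwise $F(u,\cdot)\equiv0$ and $F(t)=0$ for $|t|\ge|u|$. Wiener's theorem gives $m=0$ a.e., a contradiction. Therefore

$$\lambda_0=\sup\Big\{\lambda:\int_1^\infty e^{\lambda x}G(x)\,dx<\infty\Big\}\in(0,\infty].$$

In particular, $\widehat{m\mu}$ is entire.

*Step 2. We continue the Laplace transform of $G$ meromorphically.* Let $\mathcal U$ be an open ball about zero on which $\widehat\mu\ne0$, and put $r=\widehat{m\mu}/\widehat\mu$ there. For $u\in\mathcal U$, let $k_u$ be the density of the image of the measure $\{m(s)-r(u)\}e^{iu^\top s}ds$ under $s\mapsto|s|^2/2$. Then $|k_u(x)|\le C_ux^{K/2-1}$, and (A.2) gives

$$\int_0^\infty k_u(x)G(x+\rho)\,dx=0,\qquad\rho>0. \tag{A.3}$$

There is $u^*\in\mathcal U$ such that $k_{u^*}$ does not vanish a.e. on any interval $(0,\alpha)$. Otherwise, for each $u$ and all sufficiently small $a$,

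$$r(u)=\int_{|s|<a}m(s)e^{iu^\top s}ds\Big/\int_{|s|<a}e^{iu^\top s}ds.$$

The right side differs from its value at $u=0$ by $O(a)$, so $r\equiv r(0)=0$ on $\mathcal U$. By analyticity $m\mu=0$, a contradiction.

Fix $\varepsilon>0$ with $G(2\varepsilon)>0$. Let $G_\varepsilon(x)=G(x+\varepsilon)$ for $x\ge0$, and $G_\varepsilon(x)=0$ for $x<0$. Define

$$c_u(\rho)=\int_0^\infty k_u(x)G_\varepsilon(x+\rho)\,dx,\qquad \Pi_u(\lambda)=\int_{\mathbb R}e^{\lambda\rho}c_u(\rho)\,d\rho,$$

$$\Phi_u(\lambda)=\int_0^\infty e^{-\lambda x}k_u(x)\,dx,\qquad\Psi(\lambda)=\int_0^\infty e^{\lambda x}G_\varepsilon(x)\,dx.$$

By (A.3), $c_u$ vanishes on $[0,\infty)$. Also $c_u(\rho)=O(e^{\eta|\rho|})$ for every $\eta\in(0,\lambda_0)$, because $G_\varepsilon(x)=O(e^{-\eta x})$. Hence $\Pi_u$ and $\Phi_u$ are analytic on $\mathrm{Re}\,\lambda>0$, and bounded on $\mathrm{Re}\,\lambda\ge\eta$ for each $\eta>0$. The function $\Psi$ is analytic on $\mathrm{Re}\,\lambda<\lambda_0$, and Fubini's theorem gives

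$$\Pi_u=\Phi_u\Psi\qquad\text{on }0<\mathrm{Re}\,\lambda<\lambda_0. \tag{A.4}$$

Since $\Phi_{u^*}\not\equiv0$, the function $\Psi$ extends meromorphically to $\mathbb C$, and (A.4) persists on $\mathrm{Re}\,\lambda>0$. At a pole of order $j$, every $\Phi_u$ vanishes to order at least $j$. If $\lambda_0=\infty$, there are no poles. If $\lambda_0<\infty$, all poles satisfy $\mathrm{Re}\,\lambda\ge\lambda_0$, and $\lambda_0$ is a pole by Landau's theorem.

*Step 3. We show that, if $\lambda_0<\infty$, this pole is simple and is the only one.* Rescale $X$ so that $\lambda_0=1$. For $\mathrm{Re}\,\tau>0$, let $\gamma_\tau(s)=(2\pi\tau)^{-K/2}\exp\{-s^\top s/(2\tau)\}$. Up to a nonvanishing analytic factor, $\Phi_u(1/\tau)$ equals

$$e^{\tau|u|^2/2}\,\widehat{m\gamma_\tau}(u)-r(u). \tag{A.5}$$

The first term is analytic in $u$, so identities involving only such terms extend from $\mathcal U$ to $\mathbb R^K$.

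Suppose that the pole at $1$ is multiple. Then the $\tau$-derivative of (A.5) vanishes at $\tau=1$. By the heat equation, this says that $\Delta(m\gamma_1)=m\Delta\gamma_1$ as tempered distributions. Testing against $h\gamma_1$, with $h$ a polynomial, gives

$$\int m(s)\{\Delta h(s)-2s^\top\nabla h(s)\}e^{-|s|^2}ds=0.$$

For a Hermite polynomial of degree $j$, the expression in braces is $-2jh$. So $m$ is orthogonal to all nonconstant Hermite polynomials and is constant a.e., a contradiction.

Suppose next that $1/\tau\ne1$ is another pole. The inequality $\mathrm{Re}(1/\tau)\ge1$ is equivalent to

$$|\tau|^2+|1-\tau|^2\le1. \tag{A.6}$$

Hence $|\tau|<1$ and $\mathrm{Re}\{1/(1-\tau)\}\ge1$. As (A.5) vanishes at both $1$ and $\tau$, we have $m\gamma_1=(m\gamma_\tau)*\gamma_{1-\tau}$ a.e. We may therefore take $m$ to be continuous. Put $\sigma_1=\tau(1-\tau)$ and $\sigma_{j+1}=\tau^2\sigma_j+\sigma_1$. We claim that

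$$m(x)=\int m(s)\gamma_{\sigma_j}(s-\tau^jx)\,ds,\qquad j\ge1. \tag{A.7}$$

The case $j=1$ follows from $\gamma_\tau(s)\gamma_{1-\tau}(x-s)=\gamma_1(x)\gamma_{\sigma_1}(s-\tau x)$. Next, $\mathrm{Re}(1/\sigma_1)\ge2$, and

$$\sigma_{j+1}-\tfrac12=\tau^2(\sigma_j-\tfrac12)-\tfrac12(1-\tau)^2.$$

By (A.6) and induction, $|\sigma_j-\frac12|<\frac12$, that is, $\mathrm{Re}(1/\sigma_j)>1$. Now write the integration variable in (A.7) as $w$, and substitute the case $j=1$ for $m(w)$. The double integral converges absolutely, because the real part of its quadratic exponent is

$$-\tfrac12\Big[\Big(\mathrm{Re}\frac1{\sigma_j}-1\Big)|w|^2+\mathrm{Re}\frac1\tau\,|s|^2+\mathrm{Re}\frac1{1-\tau}\,|w-s|^2\Big]\le-\tfrac12\big(|s|^2+|w-s|^2\big).$$

Integrating out $w$ gives (A.7) for $j+1$. Finally, $\tau^j\to0$ and $\sigma_j\to\sigma_\infty=\tau/(1+\tau)$, with $\mathrm{Re}(1/\sigma_\infty)\ge2$. Dominated convergence gives $m(x)=\int m\gamma_{\sigma_\infty}$ for all $x$, again a contradiction.

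*Step 4. We remove the pole.* By Step 3 there is a constant $c$ such that $\Psi_1(\lambda)=\Psi(\lambda)-c/(\lambda_0-\lambda)$ is entire. When $\lambda_0=\infty$, all terms containing $c$ are omitted. The function $\Psi_1$ is the transform of

$$h(x)=G_\varepsilon(x)-ce^{-\lambda_0x}\mathbf 1\{x\ge0\}.$$

Fix $\eta\in(0,\lambda_0)$. On $\mathrm{Re}\,\lambda\le\eta$, the function $\Psi_1$ is bounded. On $\mathrm{Re}\,\lambda>\eta$,

$$\Psi_1=\{\Pi_{u^*}-c\,\Phi_{u^*}/(\lambda_0-\lambda)\}/\Phi_{u^*},$$

which is a quotient of bounded analytic functions because $\Phi_{u^*}(\lambda_0)=0$. By Krein's theorem, $\Psi_1$ has exponential type. As $h\in L^2$, the Paley–Wiener theorem shows that $h$ has compact support.

Suppose that $h\ne0$, and let $b>0$ be the right endpoint of its essential support. By (A.3) and $\Phi_{u^*}(\lambda_0)=0$, we have $\int k_{u^*}(x)h(x+\rho)\,dx=0$ for $\rho\ge0$. Thus the convolution of $k_{u^*}$ and $h(b-\cdot)$ vanishes on $(0,b)$. Neither function vanishes a.e. on an interval $(0,\alpha)$, which contradicts Titchmarsh's theorem. Hence $h=0$.

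Since $G_\varepsilon\ne0$, it follows that $\lambda_0<\infty$ and that $G$ is a.e. proportional to $e^{-\lambda_0x}$ on $(\varepsilon,\infty)$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

**Proof of Theorem 1.** (a) Apply one nonsingular linear transformation to both representations, so that $X=(S,T)$ is spherical and $\mathcal S_{Y|X}=\mathcal A=\mathbb R^K\times\{0\}$. Write $q=p-K$ and $t=(u,z)$. Let $\mathcal G$ be the set of nonsingular matrices $J$ with

$$\phi_y(t)\phi(Jt)=\phi_y(Jt)\phi(t)\qquad\text{for all }t,y. \tag{A.8}$$

By (A3), $J\in\mathcal G$ exactly when the ratios $\phi_y/\phi$ are invariant under $J$ on a dense open set. Thus $\mathcal G$ is a group, and its elements also satisfy (A.8) with $(F,F_y)$ in place of $(\phi,\phi_y)$. By (A.1), $\mathcal G$ contains the orthogonal group $O(q)$ acting on $z$.

Let $\mathcal S'$ be a dimension reduction subspace of the second representation, and let $\Sigma'=\mathrm{cov}(X')$. Since $\mathcal A$ is determined by the distribution of $(W,Y)$, linearity gives $\mathcal A\subseteq\Sigma'\mathcal S'$. Take a unit vector $v\in(\Sigma'\mathcal S')^\perp\subseteq\mathcal A^\perp$, and put $w=\Sigma'v/(v^\top\Sigma'v)$. Applying (A.1) in each representation shows that $\mathcal G$ contains $I-2vv^\top$ and $I-2vw^\top$. It therefore contains their product

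$$J=I+vl^\top,\qquad l=2(w-v),\qquad l^\top v=0.$$

We claim that $l=0$. Suppose not, and write $l=(a,c)$. Regarding $v$ as a vector of $\mathbb R^q$, we have $J(u,z)=(u,z+(a^\top u+c^\top z)v)$.

If $a\ne0$, let $\iota(u,z)=(u,-z)$. Then $J(\iota J\iota)^{-1}$ maps $(u,z)$ to $(u,z+2(a^\top u)v)$. Conjugation by $O(q)$ replaces $v$ by any unit vector. As $q\ge2$, finite sums of unit vectors exhaust $\mathbb R^q$. So $(u,z)$ and $(u,z')$ lie in one orbit of $\mathcal G$ whenever $a^\top u\ne0$.

If $a=0$, then $J$ acts on $z$ alone, and is a nontrivial shear on the plane spanned by $c$ and $v$. On this plane $J^k$ has determinant one and norm tending to infinity. Hence $|J^kz|/|z|$ takes every positive value as $k$ and $z$ vary. Together with $O(q)$, this puts $(u,z)$ and $(u,z')$ in one orbit whenever $z,z'\ne0$.

In both cases, continuity yields (2.3) for $m(S)=P(Y\le y\mid S)$ and every $y$. By (A1), this function is nonconstant for some $y$. By (A3), $F$ is not compactly supported. Proposition 2 then makes $X$ normal, which proves the claim.

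Thus $\Sigma'v\in\mathcal A^\perp$ for all $v\in(\Sigma'\mathcal S')^\perp$. Every $b\in\mathcal S_{Y|X}$ then satisfies $v^\top\Sigma'b=0$ for all such $v$, so $b\in\mathcal S'$. If the second representation satisfies (A1), its CS has dimension $\dim\mathcal A=K$, and the two subspaces are equal.

(b) Normalize $B$ so that $S=B^\top X$ has identity covariance matrix, and let $A_0=\Sigma B$. Then $X=A_0S+T$, where $T$ is normal and independent of $(S,Y)$. Since $\mathcal S'\cap\mathcal A^\perp=\{0\}$, the subspace $\mathcal S'$ has a basis $B'$ with $A_0^\top B'=I_K$. Let $T'\sim N\{0,\varepsilon(I-P_{\mathcal S'})\}$ be independent of $(S,Y)$, and put $X'=A_0S+T'$. Then $X'$ is nondegenerate normal, $B'^\top X'=S$, and $\mathrm{cov}(X')B'=A_0$. The vectors $\Lambda(y)$ are unchanged, so (A1) and (A2) hold with CS $\mathcal S'$.

Let $\Sigma_1$ be the covariance matrix of the normal component of $\delta$. Obtain $\delta'$ by changing it to $\Sigma_1+\mathrm{cov}(T)-\varepsilon(I-P_{\mathcal S'})$, which is positive definite for small $\varepsilon>0$. Then $T'+\delta'$ and $T+\delta$ have the same distribution, and so do $(X'+\delta',Y)$ and $(W,Y)$. ∎

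**Proof of Theorem 2.** *Step 1. We find the null space of $M$.* Suppose that $QD_y\equiv0$ for some $y$. In the coordinates of the preceding proof, Proposition 1 and (A3) give $F\nabla_zF_y=F_y\nabla_zF$ everywhere. If $F$ has no zeros, then $F_y/F$ is free of $z$, and (2.3) holds. If $X$ has an exponential moment, (2.3) holds near the origin, and hence everywhere by analyticity. In either case, Proposition 2 shows that $P(Y\le y\mid X)$ is constant, so $\Lambda(y)=0$. Since $V\ne0$, we conclude that $QD_{\widetilde Y}\not\equiv0$ with positive probability.

Let $M(N)=0$. By Proposition 1 and continuity, $(Q\Sigma t)\wedge(Nt)=0$ on a nonempty open set. Being a polynomial in $t$, it vanishes everywhere. Thus $Nt=c(t)Q\Sigma t$ whenever $Q\Sigma t\ne0$. If $Q\Sigma t_1$ and $Q\Sigma t_2$ are linearly independent, linearity of $N$ gives $c(t_1)=c(t_1+t_2)=c(t_2)$. Because $Q\Sigma$ has rank $p-K\ge2$, the function $c$ is constant, and $N=cQ\Sigma$. The converse follows from Proposition 1.

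*Step 2. We derive the limits.* Let $\theta$ collect the entries of $V$ and the real and imaginary parts of

$$E\int D_{\widetilde Y,a}(t)\overline{D_{\widetilde Y,b}(t)}\,t_ct_d\,\omega(dt),\qquad1\le a,b,c,d\le p.$$

Its sample version $\widehat\theta$ is a $V$-statistic of order five, with a kernel bounded by $C|W_1-W_2|\,|W_3-W_4|$. The kernel is square integrable for distinct indices and integrable for repeated indices. So $\widehat\theta$ differs from the corresponding $U$-statistic by $O(n^{-1})$ almost surely. It is therefore strongly consistent and asymptotically normal (Serfling (1980, Ch. 5)).

Each of the three steps in Section 2.2.1 takes a spectral projection across a positive population eigenvalue gap. For the second step, this is the content of Step 1, and the sign of $\widehat N$ is irrelevant. Hence $P_{\widehat{\mathcal S}}$ is a smooth function of $\widehat\theta$ near $\theta$. Its value at $\theta$ is the projection on the null space of $Q\Sigma$, which is $\mathcal S_{Y|X}$. The delta method completes the proof. ∎

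**Proof of Theorem 3.** (a) Constants $C$ depend only on $K$, $C_0$ and $C_1$. The loss is at most $(2K)^{1/2}$, so we may assume that $\epsilon_n/\kappa$ is below a small constant. In (2.5), $B=\Sigma^{-1}A(A^\top\Sigma^{-1}A)^{-1}$ and $\Xi=B^\top HB$. By (B2), the matrices $A$, $H$, $B$ and $\Xi$ have bounded operator norms.

*Step 1. We bound the sampling errors.* By translation invariance, take $EW=0$. For unit vectors $a$ and $b$, the quantities $a^\top\widehat Hb$ and $\widehat A^\top a$ are fixed polynomials in sample means of variables with bounded sub-exponential norms. Apply Bernstein's inequality over $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $s$. The number of pairs of net points is at most $\{\binom ps9^s\}^2\le\exp(Cn\epsilon_n^2)$. Hence, with probability at least $1-\exp(-n\epsilon_n^2)$,

$$|a^\top(\widehat H-H)b|+|(\widehat A-A)^\top a|\le C'\epsilon_n$$

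for all $s$-sparse unit vectors $a$ and $b$, with $C'=C'(K,C_0)$. We work on this event.

Put $[a]=|a|+s^{-1/2}|a|_1$. Splitting a vector into blocks of $s$ entries, in decreasing order of magnitude, gives for all $a$, $b$ and $x$,

$$|a^\top x|\le[a]\,|x|_{(s)},\qquad|(\widehat H-H)b|_{(s)}+|(\widehat A-A)^\top b|\le2C'\epsilon_n[b]. \tag{A.9}$$

Also $|(\widehat A-A)c|_{(s)}\le C'\epsilon_n|c|$ for all $c\in\mathbb R^K$.

*Step 2. We analyze the program.* Let $b$ and $c$ be the $k$th columns of $B$ and $\Xi$. By Step 1, they are feasible when $C_1$ is large. Let $(b+h,c+d)$ be a solution. The inequality $|b+h|_1\le|b|_1$ gives $|h|_1\le2s^{1/2}|h|$, so $[h]\le3|h|$. Put $\eta=\epsilon_n(1+|h|+|d|)$. Feasibility of both points and Step 1 yield

$$|A^\top h|+|Hh-Ad|_{(s)}\le C\eta.$$

By (2.5), $B^\top(Hh-Ad)=\Xi^\top A^\top h-d$. As the columns of $B$ are $s$-sparse, $|d|\le C\eta$.

Let $v=h-BA^\top h$. Then $A^\top v=0$, $[v]\le C|h|$ and $|h|\le|v|+C\eta$. Since $v^\top HB=v^\top A\Xi=0$, (B3) and (A.9) give

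$$\kappa|v|^2\le|v^\top Hv|=|v^\top(Hh-Ad)|\le C|h|\eta.$$

Thus $|h|^2\le C|h|\eta/\kappa+C\eta^2$, and so $|h|+|d|\le C(\epsilon_n/\kappa)(1+|h|+|d|)$. For small $\epsilon_n/\kappa$, this implies $|h|\le C\epsilon_n/\kappa$. Finally, $A^\top B=I_K$ bounds the smallest singular value of $B$ from below, so the same rate holds for the projections.

(b) Choose $K+2$ response values at which the vectors $(1,f,g^\top)$ are linearly independent. Perturb the uniform distribution on these values. For some $a>0$ and each $\xi=(\xi_0,\dots,\xi_K)\in\{\pm1\}^{K+1}$, this gives a distribution $\pi_\xi$ under which $(f,g^\top)$ has mean $m_0+a\xi$, with $m_0$ free of $\xi$.

Let $S\sim N(0,I_K)$. Put $\xi_k=\mathrm{sign}(S_k)$ for $k\ge1$, and $\xi_0=\mathrm{sign}\{|S_1|-\mathrm{median}(|S_1|)\}$. Given $S$, draw $Y$ from $\pi_\xi$. Let $q=p-K$, $\kappa_0=\min(1,a/2)$ and $\beta=\kappa/a\le1/2$. Put $T=(1+\beta\xi_0)^{1/2}Z$, where $Z\sim N(0,I_q)$ is independent of $(S,Y)$. For $\theta\in\mathbb R^q$ with $|\theta|\le1$ and at most $s-K$ nonzero entries, set

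$$R_\theta=\begin{pmatrix}-e_1\theta^\top\\I_q\end{pmatrix},\qquad X=\begin{pmatrix}S\\0\end{pmatrix}+R_\theta T,\qquad\delta\sim N(0,3I-R_\theta R_\theta^\top).$$

With $B_\theta^\top=(I_K,e_1\theta^\top)$, we have $B_\theta^\top X=S$ and $E(X\mid S)=(S^\top,0)^\top$. Since $X$ has a positive density and $E\{g(Y)\mid X\}$ determines the signs of $S$, the CS is $\mathcal S(B_\theta)$. Further, $A^\top=a(2/\pi)^{1/2}(I_K,0)$, the eigenvalues of $\Sigma$ are at least $1/4$, and $v^\top Hv=a\beta|v|^2=\kappa|v|^2$ when $A^\top v=0$. Given $(S,Y)$,

$$W\sim N\big\{(S^\top,0)^\top,\;3I+\beta\xi_0R_\theta R_\theta^\top\big\},$$

and this covariance matrix has eigenvalues in $[2,4]$. The model therefore belongs to $\mathcal P(s,\kappa)$ for large $C_0$.

The distribution of $(S,Y)$ does not depend on $\theta$. Conditioning on it bounds the Kullback–Leibler divergence of one observation, relative to $\theta=0$, by

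$$C\beta^2\|R_\theta R_\theta^\top-R_0R_0^\top\|^2\le C\kappa^2|\theta|^2.$$

Also $\|P_{\mathcal S(B_\theta)}-P_{\mathcal S(B_{\theta'})}\|\ge c|\theta-\theta'|$.

The Varshamov–Gilbert bound and its sparse version (Massart (2007, Lemmas 4.7 and 4.10)) provide $J\ge2$ unit vectors in $\mathbb R^q$, each with at most $s-K$ nonzero entries. Their mutual distances are bounded below by an absolute constant, and $\log J\ge cs\log(ep/s)$ because $s\ge2K$. Multiply them by $c'r_n$ and adjoin zero. The divergences of the samples are at most $Cc'^2n\kappa^2r_n^2\le Cc'^2\log J$. For small $c'$, Fano's inequality in the form of Tsybakov (2009, Theorem 2.5) gives the result. ∎

**Proof of Theorem 4.** Linearity and a dimension count give $\mathcal A=\mathcal S(\Sigma'B')$. Hence $E(v^\top X'\mid B'^\top X')=0$ for $v\in\mathcal A^\perp$. Applying Proposition 1 in the second representation, we get $v^\top D_y(t)=0$ for all $t\in\mathcal S(B')$.

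Take $t_0\in\mathcal S(B')$ and write $t_0=b+v$, with $b\in\mathcal S(B)$ and $v\in\mathcal A^\perp$. Put $c(\lambda)=E(v^\top Xe^{i\lambda t_0^\top X})/F(\lambda t_0)$, a continuous function of real $\lambda$. Since $\phi$ has no zeros, Proposition 1 in the first representation gives

$$E[\{v^\top X-c(\lambda)\}e^{i\lambda t_0^\top X}\mid Y]=0.$$

By (1.2) and completeness, the same conditional expectation given $B^\top X$ vanishes. This holds almost surely for all rational $\lambda$, and then for all $\lambda$ by continuity. Cancelling $e^{i\lambda b^\top X}$ shows that $\chi(\lambda)=E(e^{i\lambda v^\top X}\mid B^\top X)$ solves $\chi'=ic\chi$ with $\chi(0)=1$. Thus $\chi$ is nonrandom, and $v^\top X$ is independent of $B^\top X$. By (1.1) and (1.2), $v^\top W$ is independent of $Y$, so $v=0$. Hence $\mathcal S(B')\subseteq\mathcal S(B)$, and the dimensions agree. ∎
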